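# Replacing the Seeds: A Short Consistency Proof for Nearest Neighbor Clustering with Arbitrary Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor clustering minimizes an empirical objective over the labelings of the Voronoi cells of a few sample points. Bubeck and von Luxburg (2009) deduce its consistency from a general theorem about shattering coefficients. We give a short direct proof of their nearest neighbor theorem in its full generality, and in fact under weaker hypotheses. The idea is to replace the seed points by independent ones without changing the label of any sample point. After this, a plain union bound suffices. A direct proof is also needed, because the general theorem is false as printed. We give a counterexample to it and prove it under one additional assumption.

**Keywords:** clustering, nearest neighbors, consistency, exchangeability

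## 1. Introduction

A clustering algorithm sees a finite sample, but we judge its output on the distribution behind the sample. Suppose that the true quality of a clustering $f$ is $Q(f)$, and that the algorithm minimizes an estimate $Q_n(f)$. For a clustering fixed in advance, it is usually easy to show that the estimate is accurate. The difficulty is that the algorithm chooses its clustering after looking at the data.

The classical remedy is a uniform deviation bound. Bubeck and von Luxburg (2009), cited below as BL, follow this route. Their Theorem 1 concerns arbitrary function classes, with size measured by shattering coefficients. From it they derive Theorem 2, the consistency of nearest neighbor clustering, on which all their applications rest. Both statements assume very little about $Q_n$. It need not be an average, it may be biased, and it may react sharply to a single label.

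For such estimators the classical argument breaks down. What remains available is the union bound over a finite list of clusterings drawn independently of the sample. We show that for nearest neighbor clustering nothing more is needed. There is a short list of this kind whose members reproduce the candidates of the algorithm *exactly* on the sample. No estimator can tell a candidate from its replacement.

In Section 2 we show that Theorem 1 of BL cannot be proved as stated, and we correct it. Section 3 presents the main result, which contains Theorem 2 of BL with no added assumption. Section 4 compares the proof with earlier work, and Section 5 discusses its scope. Complete proofs are in the appendix.

## 2. General Function Classes

Let $X_1,\dots,X_n$ be drawn independently from a distribution $\mathbb P$ on a space $\mathcal X$. Write $[K]=\{1,\dots,K\}$, and let $\mathcal H$ be the set of measurable maps $\mathcal X\to[K]$. We are given a quality function $Q:\mathcal H\to\mathbb R^+$ and an estimator $Q_n$ of it. Here an *estimator* depends only on the sample and on the values of its argument at the sample points.

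For a fixed class $\mathcal F\subset\mathcal H$ and a data-dependent class $\mathcal F_n\subset\mathcal H$, let
$$f^*\in\operatorname*{argmin}_{f\in\mathcal F}Q(f),\qquad Q^*=Q(f^*),\qquad f_n\in\operatorname*{argmin}_{f\in\mathcal F_n}Q_n(f).$$
Let $\widetilde{\mathcal F}_n$ be the union of $\mathcal F_n$ over all possible samples. Like BL, we assume that minima are attained and leave measurability aside. If $\mathcal F_n$ is empty, $f_n$ is arbitrary.

Given a pseudo-distance $D$ on $\mathcal H$, we call $Q$ *uniformly continuous between* $\mathcal F$ and classes $\mathcal G_n$ if for every $\varepsilon>0$ there is a $\delta>0$ such that $|Q(f)-Q(g)|\le\varepsilon$ for all $n$, $f\in\mathcal F$ and $g\in\mathcal G_n$ with $D(f,g)\le\delta$. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.1 A Counterexample

Let $s_n$ be the largest number of labelings that $\widetilde{\mathcal F}_n$ induces on $2n$ points. Theorem 1 of BL asserts that $Q(f_n)\to Q^*$ in probability under the following conditions.

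- **(A)** For every $\varepsilon>0$, $\ s_n\sup_{f\in\widetilde{\mathcal F}_n}\mathbb P(|Q_n(f)-Q(f)|>\varepsilon)\to0$.
- **(B)** For every $f\in\mathcal F$, $\inf_{g\in\mathcal F_n}D(f,g)\to0$ in probability. Moreover, $\mathbb P(f_n\notin\mathcal F)\to0$.
- **(C)** $Q$ is uniformly continuous between $\mathcal F$ and $\widetilde{\mathcal F}_n$.

**Example 1 (These conditions do not suffice)** Let $\mathbb P$ be uniform on $[0,1]$, and let $K=2$ and $n\ge2$. Let $g_x$ take the value 2 at $x$ and the value 1 elsewhere. The class $\mathcal F=\mathcal F_n$ consists of all $g_x$ and the constant $f^*\equiv2$, so that $s_n=2n+2$. Put $D(f,g)=\mathbb P(f\ne g)$ and
$$Q(f)=1+\mathbb P(f=1),\qquad Q_n(f)=\begin{cases}0&\text{if } f(X_i)=2\text{ for exactly one }i,\\ 1+\frac1n\#\{i:f(X_i)=1\}&\text{otherwise.}\end{cases}$$
Each fixed $f\in\mathcal F$ has $Q_n(f)=Q(f)$ almost surely, which gives (A). Conditions (B) and (C) are immediate. But almost surely the empirical minimizers are $g_{X_1},\dots,g_{X_n}$. Hence $Q(f_n)=2$, while $Q^*=1$.

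The error lies in the proof of Lemma 9 of BL, which uses the inequality
$$\mathbb P\Big(\sup_f|Q_n(f)-Q_n'(f)|\ge\varepsilon/2\Big)\le s_n\sup_f\mathbb P\big(|Q_n(f)-Q_n'(f)|\ge\varepsilon/2\big).$$
Here $Q'_n$ is computed on a ghost sample. The supremum does reduce to $s_n$ functions, but these functions depend on the data. In Example 1 with $\varepsilon=1$, the left side is 1 and the right side is 0.

### 2.2 A Corrected Statement

The conclusion is restored if a few labels cannot change the estimate much.

**Theorem 1 (Consistency for stable estimators)** *Assume (A), (B) and (C). Let $\Delta_n$ be the supremum of $|Q_n(f)-Q_n(g)|$ over all $f,g\in\widetilde{\mathcal F}_n$ such that $f(X_i)\ne g(X_i)$ for at most $2\log_2(ns_n)$ indices $i$. If $\Delta_n\to0$ in probability, then $Q(f_n)\to Q^*$ in probability.*

The extra assumption holds, for instance, if $\log s_n=o(n)$ and changing one label moves $Q_n$ by $O(1/n)$. Neither this assumption nor Theorem 1 is used for the main result.

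## 3. Nearest Neighbor Clustering

From now on $\mathcal X=\mathbb R^d$, with Euclidean norm $|\cdot|$, and $D(f,g)=\mathbb P\{x:f(x)\ne g(x)\}$.

### 3.1 The Algorithm

Let $m=m(n)\le n$. For seeds $y=(y_1,\dots,y_m)$, not necessarily distinct, let $v_y(x)$ be the index of the seed nearest to $x$. Ties go to the smallest index. A labeling $c:[m]\to[K]$ of the cells defines the clustering $c\circ v_y$. The algorithm uses the seeds $S=(X_1,\dots,X_m)$. Put
$$\widehat{\mathcal F}_n=\{c\circ v_y:\ c\in[K]^m,\ y\in(\mathbb R^d)^m\},\qquad \mathcal V_n=\{c\circ v_S:\ c\in[K]^m\}.$$

Clusters are constrained through a functional $\Phi$, for example their mass or volume, with estimator $\Phi_n$. Write $f_k$ for the indicator of $\{f=k\}$. Given thresholds $a_n>a>0$ with $a_n\to a$, let
$$\begin{aligned}\mathcal F&=\{f\in\mathcal H:\ f\text{ is continuous }\mathbb P\text{-a.e. and }\Phi(f_k)>a\text{ for all }k\},\\ \mathcal F_n&=\{f\in\mathcal V_n:\ \Phi_n(f_k)>a_n\text{ for all }k\}.\end{aligned}$$
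Nearest neighbor clustering returns a minimizer $f_n$ of $Q_n$ over $\mathcal F_n$. Note that $\mathcal F_n\subset\widetilde{\mathcal F}_n\subset\widehat{\mathcal F}_n$, and that the last two classes are not random.

### 3.2 Main Result

**Theorem 2 (Consistency of nearest neighbor clustering)** *Let $d\ge1$ and $N_n=K^mn^{m^2}$. Suppose that the following hold for every $\varepsilon>0$ and $k\in[K]$:*

1. *$N_n\sup_{g\in\widetilde{\mathcal F}_n}\mathbb P(|Q_n(g)-Q(g)|>\varepsilon)\to0$;*
2. *$N_n\sup_{g\in\widehat{\mathcal F}_n}\mathbb P(|\Phi_n(g_k)-\Phi(g_k)|>\varepsilon)\to0$;*
3. *$Q$ is uniformly continuous between $\mathcal F$ and $\widetilde{\mathcal F}_n$;*
4. *$f\mapsto\Phi(f_k)$ is uniformly continuous between $\mathcal F$ and $\widehat{\mathcal F}_n$;*
5. *$N_n\sup_{g\in\widehat{\mathcal F}_n}\mathbb P(\Phi_n(g_k)-\Phi(g_k)\ge a_n-a)\to0$;*
6. *$m\to\infty$.*

*Then $Q(f_n)\to Q^*$ in probability.*

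Theorem 2 of BL is the same statement with $d\ge2$ and with the larger factor $K^m(2n)^{(d+1)m^2}$ in place of $N_n$. It is therefore a special case. Nothing is assumed about $\mathbb P$, so atoms and distance ties are allowed.

The idea of the proof is as follows. Hide each seed in a large pool of independent points, and sort each pool so that a seed can be replaced by any of the next few points. Now advance all seeds together, one place at a time. For many steps the partition of the sample stays the same.

The process is also stationary. So if a labeling of the original seeds gives a bad clustering, it very likely gives a bad clustering again at one of these steps. A bad candidate that looks good on the sample thus yields a bad clustering, built from independent points, that looks equally good. The union bound excludes this.

## 4. Relation to Previous Work

### 4.1 The Original Proof

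The algorithm appeared in von Luxburg et al. (2008). The only earlier argument we know for the general statement is that of BL. It combines symmetrization for biased estimators (their Lemma 9), their Theorem 1, a shattering bound for Voronoi partitions (Lemma 10), and an exponential bound on the nearest neighbor error (Lemma 11). Symmetrization is then used twice more to handle the constraint.

Here one elementary lemma handles both the objective and the constraint, and dominated convergence takes the place of Lemma 11. The proof uses no symmetrization inequality, concentration inequality or uniform deviation bound. We keep BL's comparison function, the nearest neighbor extension of $f^*$.

Besides avoiding Lemma 9, the proof settles two smaller points. First, BL apply Condition 5 at the threshold $(a_n-a)/4$, although it is assumed only at $a_n-a$. Exact replacement loses no such factor. Second, they treat $f_n$ as continuous $\mathbb P$-a.e., which can fail if a cell boundary has positive mass. Our Lemma 4 is needed only for that case.

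### 4.2 Compression and Stability

In sample compression arguments one conditions on the seeds and evaluates on the remaining points (Littlestone and Warmuth, 1986; for nearest neighbor rules, Kontorovich et al., 2017). Györfi and Weiss (2021) instead draw the seeds from a separate sample. Maurer and Pontil (2019) prove uniform bounds for nonlinear statistics under Lipschitz conditions. These methods either change the algorithm or need control over the influence of individual points on $Q_n$, which Theorem 2 does not assume.

### 4.3 Origins of the Tools

Learning through a finite cover goes back at least to Benedek and Itai (1991). Covers built from an independent sample are used by Alon et al. (2019) and Hopkins et al. (2022). Subdividing space by a random sample is standard in computational geometry (Clarkson, 1987).

The cone argument in Lemma 3 is that of Stone (1977), and step (a) there is the proof of Poincaré's recurrence theorem. The approximation step for Theorem 2 is due to Cover and Hart (1967). The swapping argument for Theorem 1 comes from Vapnik and Chervonenkis (1971), in the form used by Haussler and Welzl (1987). What we believe to be new is the exact replacement of the seeds by shifting sorted pools.

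## 5. Discussion

For arbitrary estimators, a small shattering coefficient does not turn pointwise accuracy into consistency. Nearest neighbor clustering has a further property: the labelings it produces on the sample can also be produced from independent seeds. In Example 1, by contrast, no finite list chosen independently of the sample can single out a sample point.

BL obtain consistency for specific objectives (their Theorems 3, 5, 7 and 8) by checking the conditions of Theorem 2. Those checks do not involve Lemma 9, and we do not repeat them. Their convergence rates (Theorems 4 and 6) do use Lemma 9, and we make no claim about them.

## Appendix A. Proofs

Sections A.2 to A.4 prove the main result. They are independent of Section A.1.

### A.1 Proof of Theorem 1

Fix $\varepsilon>0$ and a non-random class $\mathcal G_n\subset\widetilde{\mathcal F}_n$. Draw a ghost sample $X'_1,\dots,X'_n$. For each labeling that $\mathcal G_n$ induces on it, choose one representative in $\mathcal G_n$. There are at most $s_n$ representatives, and they are independent of the sample. By (A), with high probability they all satisfy $|Q_n-Q|\le\varepsilon$.

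Let $r=2\log_2(ns_n)$. Swap each pair $X_i,X_i'$ independently with probability $1/2$, which preserves the joint law. If two labelings of the $2n$ points differ in more than $r$ positions, then all these positions land in the sample with probability at most $2^{-r}$. So, except with probability $s_n^2 2^{-r}=n^{-2}$, every $f\in\mathcal G_n$ differs from its representative $g$ in at most $r$ sample positions. Since $\Delta_n\to0$, with high probability $|Q_n(f)-Q(g)|\le2\varepsilon$ for all these pairs.

Apply this to the subclasses $\{Q\le Q^*+\varepsilon\}$ and $\{Q>Q^*+5\varepsilon\}$ of $\widetilde{\mathcal F}_n$. With high probability, $Q_n\le Q^*+3\varepsilon$ on the first and $Q_n>Q^*+3\varepsilon$ on the second. By (B) and (C), with high probability $\mathcal F_n$ meets the first subclass and $f_n\in\mathcal F$. Then $Q^*\le Q(f_n)\le Q^*+5\varepsilon$. ∎

### A.2 The Replacement Lemma

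**Lemma 3** *Let $m\to\infty$, and let $\mathcal G_n\subset\mathcal H$ be non-random. Let $E_n(g)$ be an event determined by the sample and the values $g(X_1),\dots,g(X_n)$. Then*
$$\mathbb P\big(E_n(f)\text{ occurs for some }f\in\mathcal V_n\cap\mathcal G_n\big)\le N_n\sup_{g\in\mathcal G_n}\mathbb P(E_n(g))+o(1).$$

**Proof** Put $T=nK^m$, $M=T^4$ and $L=n^m$. Since $\log T/\log L=1/m+\log K/\log n\to0$, the number $L$ eventually exceeds every fixed power of $T$. Below, *fresh* points are drawn from $\mathbb P$ independently of everything else.

*The list.* For $i\in[m]$, let pool $i$ consist of $X_i$ and $L-1$ fresh points. List all clusterings $c\circ v_y$ that belong to $\mathcal G_n$ and in which each $y_i$ is a fresh point of pool $i$. The list is independent of the sample and has at most $K^mL^m=N_n$ members. By the union bound, it suffices to show that, with high probability, every $f\in\mathcal V_n\cap\mathcal G_n$ agrees on the sample with a member of the list.

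*Types.* Draw fresh points $Z_1,\dots,Z_M$. Let $z(x)$ be the first one nearest to $x$, and let $\rho(x)=|x-z(x)|$. Partition the unit sphere into $\gamma=\gamma(d)$ pieces of diameter less than 1. The *type* of $x\in\mathbb R^d$ records:

- the point $z(x)$;
- the piece containing $(x-z(x))/\rho(x)$, or else the fact that $\rho(x)=0$;
- the signs, in $\{-,0,+\}$, of $|x-X_l|^2-|Z_r-X_l|^2$ for $m<l\le n$ and $r\in[M]$.

The last expressions are affine in $(x,|x|^2)\in\mathbb R^{d+1}$, and $b$ affine functions on $\mathbb R^q$ have at most $(2b+1)^q$ sign patterns. (A new function splits a sign class only if its zero hyperplane meets the class, and then into at most three parts. So the maximal count obeys $p(b,q)\le p(b-1,q)+2p(b-1,q-1)$, and induction applies.) The number of types is therefore at most $\tau=M(\gamma+1)(2nM+1)^{d+1}$, which is bounded by a fixed power of $T$.

*The shift.* Sort each pool by type, and within each type by decreasing $\rho$, breaking ties uniformly at random. Let $X_i^t$ be the point $t$ places after $X_i$, counted cyclically. Put $S^t=(X_1^t,\dots,X_m^t)$, so that $S^0=S$.

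Condition on $Z_1,\dots,Z_M$ and $X_{m+1},\dots,X_n$, which fixes the sorting rule. The pools remain independent. By exchangeability, the position of $X_i$ is uniform and independent of its sorted pool. So the sequence $(S^t)_t$ is stationary, and each $X_i^t$ has conditional law $\mathbb P$.

The following four statements hold with high probability. In the bounds, recall that $m\le n\le T$.

**(a)** *Whenever $c\circ v_S\in\mathcal G_n$, there is a $t\in[T]$ with $c\circ v_{S^t}\in\mathcal G_n$.*

Fix $c$ and let $G=\{y:c\circ v_y\in\mathcal G_n\}$. The events $\{S^t\in G,\ S^{t+1},\dots,S^{t+T}\notin G\}$ for $t=0,\dots,T$ are disjoint and equally likely. Summing over $c$, statement (a) fails with probability at most $K^m/(T+1)\le1/n$.

**(b)** *For all $i$ and $0\le t\le T$, the point $X_i^t$ has the type of $X_i$, and $\rho(X_i^t)\le\rho(X_i)$.*

This can fail only if some $X_i$ is among the last $T$ points of its type in its pool. That has probability at most $m\tau T/L\to0$.

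**(c)** *For all $l>m$ and distinct $i,j\in[m]$, some $|Z_r-X_l|$ lies in the closed interval with endpoints $|X_i-X_l|$ and $|X_j-X_l|$.*

These $M+2$ distances are exchangeable. When they are sorted with random tie-breaking, two given ones are adjacent with probability $2/(M+2)$. So (c) fails with probability at most $nm^2/M\to0$.

**(d)** *For all distinct $i,j\in[m]$ and $0\le t\le T$, we have $|X_j^t-X_i|\ge\rho(X_i)$.*

The points $X_i,X_j^t,Z_1,\dots,Z_M$ are i.i.d. Hence $X_j^t$ is strictly closer to $X_i$ than all the $Z_r$ with probability at most $1/(M+1)$. So (d) fails with probability at most $m^2(T+1)/M\to0$.

*No label changes.* Assume (a) to (d). We show that for each sample point $x$, the index $v_{S^t}(x)$ is the same for all $t=0,\dots,T$.

First let $x=X_l$ with $l>m$. By (b), the shift preserves the comparison of each seed's distance to $x$ with each $|Z_r-x|$, including equalities. By (c), these comparisons determine how the distances of any two seeds to $x$ compare. So the set of nearest seed indices does not change.

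Next let $x=X_i$ with $i\le m$ and $\rho=\rho(x)>0$. By (b) we can write $x=z+\rho u$ and $X_i^t=z+\rho'u'$, where $0<\rho'\le\rho$ and $u,u'$ are unit vectors with $|u-u'|<1$. Then
$$|x-X_i^t|\le(\rho-\rho')+\rho'|u-u'|<\rho.$$
Together with (d), this gives $v_{S^t}(x)=i$.

Finally let $x=X_i$ with $i\le m$ and $\rho(x)=0$. No other point of $\mathbb R^d$ has the type of $x$. By (b), $X_j^t=x$ if and only if $X_j=x$, so again the nearest seed indices do not change.

Now let $f=c\circ v_S\in\mathcal G_n$, and take $t$ from (a). Since $1\le t\le T<L$, all points of $S^t$ are fresh. Thus $c\circ v_{S^t}$ is on the list, and it agrees with $f$ on the sample. ∎

### A.3 Cell Boundaries of Positive Mass

If $\mathbb P$ gives no mass to hyperplanes, the next lemma is trivial, because then $f\in\mathcal F$.

**Lemma 4** *Assume Conditions 2, 3 and 6. If $f\in\widetilde{\mathcal F}_n$ and $\Phi(f_k)>a$ for all $k$, then $Q(f)\ge Q^*$.*

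**Proof** Let $y_1,\dots,y_p$ be the seeds of $f$, in order, with later repetitions deleted. For $0<\eta<1$, replace $y_j$ by the $2d$ seeds $y_j\pm\eta^je_1,\dots,y_j\pm\eta^je_d$, all with the label of $y_j$. Here $e_1,\dots,e_d$ is the standard basis. Call the resulting clustering $f^\eta$. The squared distance from $x$ to the $j$th group of seeds is
$$|x-y_j|^2-2\eta^j\|x-y_j\|_\infty+\eta^{2j}.$$
For fixed $x$ and small $\eta$, this is least for the first $j$ that minimizes $|x-y_j|$. So $f^\eta\to f$ pointwise, and $D(f^\eta,f)\to0$ as $\eta\to0$.

These polynomials in $\eta$ have different degrees, so for each $x$ only finitely many $\eta$ produce a tie between groups. By Fubini's theorem, $f^\eta$ is continuous $\mathbb P$-a.e. for almost every $\eta$.

Choose $\varepsilon>0$ with $\Phi(f_k)>a+2\varepsilon$ for all $k$. Fix $n'$ so large that $m(n')\ge2dp$ and that the probabilities in Condition 2 at sample size $n'$ are all below $1/3$. Then $f,f^\eta\in\widehat{\mathcal F}_{n'}$. Once $n'D(f^\eta,f)<1/3$, there is for each $k$ a sample of size $n'$ on which $f$ and $f^\eta$ agree and $\Phi_{n'}$ has error at most $\varepsilon$ at both $f_k$ and $f^\eta_k$. Hence $\Phi(f_k^\eta)\ge\Phi(f_k)-2\varepsilon>a$.

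So for almost every small $\eta$ we have $f^\eta\in\mathcal F$, and thus $Q(f^\eta)\ge Q^*$. Let $\eta\to0$ along such values and use Condition 3. ∎

### A.4 Proof of Theorem 2

Fix any $\varepsilon>0$ small enough that $\Phi(f_k^*)>a+3\varepsilon$ for all $k$. Apply Lemma 3 to each row below, and to each $k$. By the condition in the last column, with high probability the event occurs for no member of $\mathcal V_n\cap\mathcal G_n$.

| | Class $\mathcal G_n$ | Event $E_n(g)$ | Condition |
|---|---|---|---|
| (i) | $g\in\widehat{\mathcal F}_n$ with $\Phi(g_k)>a+2\varepsilon$ | $\Phi_n(g_k)\le a+\varepsilon$ | 2 |
| (ii) | $g\in\widetilde{\mathcal F}_n$ with $Q(g)\le Q^*+\varepsilon$ | $Q_n(g)>Q^*+2\varepsilon$ | 1 |
| (iii) | $g\in\widetilde{\mathcal F}_n$ with $Q(g)>Q^*+3\varepsilon$ | $Q_n(g)\le Q^*+2\varepsilon$ | 1 |
| (iv) | $g\in\widehat{\mathcal F}_n$ with $\Phi(g_k)\le a$ | $\Phi_n(g_k)>a_n$ | 5 |

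Let $h\in\mathcal V_n$ give cell $i$ the label $f^*(X_i)$. Almost every $x$ lies in the support of $\mathbb P$ and is a continuity point of $f^*$. Such an $x$ is the center of a ball $B$ of positive mass on which $f^*$ is constant, so
$$\mathbb P\big(h(x)\ne f^*(x)\big)\le(1-\mathbb P(B))^m\to0.$$
By dominated convergence, $\mathbb E\,D(h,f^*)\to0$.

The following now holds with high probability. Condition 4 gives $\Phi(h_k)>a+2\varepsilon$ for all $k$. By (i), $\Phi_n(h_k)>a+\varepsilon>a_n$ for large $n$, so $h\in\mathcal F_n$. Condition 3 then gives $Q(h)\le Q^*+\varepsilon$, and (ii) gives
$$Q_n(f_n)\le Q_n(h)\le Q^*+2\varepsilon.$$
By (iii), $Q(f_n)\le Q^*+3\varepsilon$. By (iv), $\Phi((f_n)_k)>a$ for all $k$, so Lemma 4 gives $Q(f_n)\ge Q^*$. Since $\varepsilon$ can be arbitrarily small, $Q(f_n)\to Q^*$ in probability. ∎
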